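\documentclass[a4paper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\title{\Large Tamed Interacting Particle Langevin Algorithms:\\ A Short Proof of the Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent The tamed interacting particle Langevin algorithms of Johnston, Makras and Sabanis maximise a marginal likelihood when the potential is strongly convex and its gradient grows polynomially. We give a short proof of the non-asymptotic error bounds for both algorithms. It rests on a deterministic inequality that compares a tamed step from one point with an untamed step from another. For uniform taming, the argument needs only second moments of the iterates, and it reduces the discretisation error by a factor $N^{\ell+1/2}$, where $N$ is the number of particles and $\ell+1$ is the growth order of the gradient. One exponent in the original statement for uniform taming has to be corrected, as we show by an example.
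\end{abstract}

\section{Introduction}
Fitting a latent variable model by maximum likelihood means maximising an integral that is rarely available in closed form. Kuntz, Lim and Johansen \cite{Kuntz} proposed to move the parameter together with a cloud of particles that approximates this integral. Akyildiz et al.\ \cite{IPLA} added noise to the parameter and obtained the interacting particle Langevin algorithm (IPLA). It discretises a diffusion whose invariant law is explicit and whose parameter marginal concentrates at the maximiser.

Explicit Euler schemes can be unstable when the gradient is superlinear. Taming \cite{HJK,Sabanis} restores stability, and was applied to Langevin sampling in \cite{TULA}. Johnston, Makras and Sabanis \cite{JMS} introduced a uniformly tamed and a coordinate-wise tamed version of IPLA, called tIPLAu and tIPLAc, and bounded their errors in \cite[Theorems 1 and 2]{JMS}. Most of their proof is spent on higher moments of the iterates and their increments. Recent analyses of related schemes \cite{LMS,LN} also pass through moment bounds for the iterates. We know of no other proof of the two theorems.

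In this paper we compare the algorithm directly with the stationary diffusion, one step at a time, as Dalalyan \cite{Dalalyan} did for Lipschitz gradients; see also \cite{DM}. Beyn, Isaak and Kruse \cite{BIK} showed, for implicit and projected schemes, that one-step stability can replace higher moment bounds. The obstacle here is that the tamed drifts of \cite{JMS} need not be monotone, unlike those designed in \cite{JS}. We get around it with a classical fact about monotone maps, familiar from multivalued stochastic equations \cite{Cepa}: where the map is large, the monotonicity inequality holds with a large surplus. Our contribution is to show that this surplus compensates for the taming.

We prove both theorems with their original assumptions, step sizes, contraction rates and dimension dependence. The only change that is not a strengthening concerns a power of $N$ in the transient term of \cite[Theorem 1]{JMS}, which is false as printed; see Remark \ref{rem:correction}.

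\subsection{Notation}
We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and scalar product, $v_j$ for the coordinates of $v$, $a_+=\max(a,0)$, and $\|X\|_q=(\E|X|^q)^{1/q}$. For a possibly random array $V=(V^1,\dots,V^N)$ of vectors, put
\[
|V|_N^2=\frac1N\sum_{i=1}^N|V^i|^2,\qquad \|V\|=\big(\E|V|_N^2\big)^{1/2}.
\]
Maps on $\R^d$ act on arrays entry by entry. The letter $C$ denotes positive constants that depend only on the numbers $\mu,b,\ell,L$ of Section \ref{sec:main}, and $C_q$ may also depend on $q$.

\section{Setting and Definitions}
\subsection{Initial setup}
Let $d=d^\theta+d^x$, and write points of $\R^d$ as $v=(\theta,x)$. Let $U\in C^1(\R^d)$ be the negative joint log-likelihood, with gradient $h=(h^\theta,h^x)$. We seek the maximiser $\theta^*$ of
\[
k(\theta)=\int_{\R^{d^x}}\exp(-U(\theta,x))\,dx .
\]
The particle system is an array of $N$ pairs with a common $\theta$-component. Let $P$ replace each $\theta$-component of an array by the average of all $N$ of them. This is an orthogonal projection for $|\cdot|_N$. The diffusion behind IPLA is
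\begin{equation}\label{eq:sde}
dY_t=-Ph(Y_t)\,dt+\sqrt2\,dW_t,\qquad Y_t^i=(\vartheta_t,\mathcal X_t^i),\qquad W^i=(N^{-1/2}B^0,B^i),
\end{equation}
where $B^0,\dots,B^N$ are independent standard Brownian motions. We use the abbreviations
\[
m=\ell+1,\qquad p=2\ell+1=2m-1,\qquad D=d^\theta/N+d^x .
\]

\subsection{Taming approach}
Given the step size $\lambda$, let $\gamma=\lambda/N^p$ for tIPLAu and $\gamma=\lambda$ for tIPLAc. Throughout,
\[
0<\gamma\le 1/(4\mu),\qquad \eps=\gamma^{1/2},\qquad \beta=1-\mu\gamma\ge 3/4 .
\]
Put $g(v)=h(v)-\mu v$. The two taming maps and the corresponding gradient steps are
\[
T_u(y)=\frac{y}{1+\eps|y|},\qquad
T_c(y)=\Big(\frac{y_j}{1+\eps|y_j|}\Big)_{j\le d},\qquad
F_\bullet(v)=\beta v-\gamma T_\bullet(g(v)),\quad \bullet\in\{u,c\}.
\]
We drop the subscript when a statement covers both. With $V_n^i=(\theta_n,X_n^i)$, the algorithms of \cite{JMS} read
\begin{equation}\label{eq:alg}
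V_{n+1}=PF(V_n)+\sqrt2\,\big(W_{(n+1)\gamma}-W_{n\gamma}\big),
\end{equation}
where $V_0$ is independent of $W$. In particular, the factors $N^p$ in tIPLAu amount to a change of step size.

\subsection{Essential quantities and proof strategy}
As in \cite{IPLA}, the coordinates $z=(\theta,N^{-1/2}x^1,\dots,N^{-1/2}x^N)$ identify the range of $P$ isometrically with $\R^{ND}$. Let $z_0^N$ correspond to $V_0$. Let $z^*$ correspond to $V^*=(v^*,\dots,v^*)$, where $v^*$ is the minimiser of $U$.

We start \eqref{eq:sde}, independently of $(V_0,W)$, from the law $\pi^N$ with density proportional to $\exp(-\sum_iU(\theta,x^i))$, and study
\[
E_n=V_n-Y_{n\gamma}.
\]
The noise cancels, so that
\begin{equation}\label{eq:error}
E_{n+1}=P\big[F(V_n)-Y_{n\gamma}+\gamma h(Y_{n\gamma})\big]
+P\int_{n\gamma}^{(n+1)\gamma}\big(h(Y_s)-h(Y_{n\gamma})\big)\,ds .
\end{equation}
The integral involves only the stationary process. The bracket is controlled by Lemma \ref{lem:u} or Lemma \ref{lem:c}. Together they give a linear recursion for $\|E_n\|$.

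\section{Main Assumptions and Results}\label{sec:main}
The assumptions are those of \cite{JMS}. Put $b_j=|h_j(0)|^2/(2\mu)$ and $b=\sum_jb_j$.

\medskip\noindent\textbf{A1.} For some $L,\ell>0$ and all $v,v'$, we have $|h(v)-h(v')|\le L(1+|v|^\ell+|v'|^\ell)|v-v'|$.

\medskip\noindent\textbf{A2.} For some $\mu>0$ and all $v,v'$, we have $\langle v-v',h(v)-h(v')\rangle\ge\mu|v-v'|^2$.

\medskip\noindent\textbf{A3.} For all $v$ and $j$,
\[
v_jh_j(v)\ge\frac\mu2v_j^2-\rho v_{j'}^2-b_j .
\]
Here either (A3-i) $\rho=0$, or (A3-ii) $d^\theta=d^x$, $0\le4\rho<\mu$, and $j\mapsto j'$ exchanges the corresponding coordinates of $\theta$ and $x$. As in the proofs of \cite{JMS}, $\mu$ is the constant of A2.

\medskip\noindent\textbf{A4.} $\E|z_0^N|^{4(\ell+1)}<\infty$.

\begin{remark}
By A2, $g$ is the gradient of the convex function $G=U-\mu|\cdot|^2/2$, and so is monotone. By A1, there is $K\ge1$, depending only on $\mu,b,\ell,L$, such that
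\begin{equation}\label{eq:growth}
|g(v)|\le Kr^m,\qquad |g(v)-g(v')|\le Kr^\ell|v-v'|\qquad\text{whenever } r\ge1\text{ and } |v|,|v'|\le3r .
\end{equation}
\end{remark}

From now on A1 and A2 hold, and A3 holds in every statement about coordinate-wise taming. The letter $S$ denotes a number with $S^2\ge1+D$. For coordinate-wise taming we also require $S^2\ge1+d$.

\subsection{Properties of the tamed steps}
The first lemma is the core of the paper. Its right-hand side grows only linearly in $v$, the point at which the algorithm sits.

\begin{lemma}\label{lem:u}
Let $v,w\in\R^d$, $R\ge\max(S,|w|)$ and $Q=R^{2m}/S^p$. Then
\begin{equation}\label{eq:key}
|F_u(v)-w+\gamma h(w)|\le\beta|v-w|+C\gamma\eps\big(S^p|v-w|+Q^{2m}\big).
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:c}
Let $v=(\theta,x)$, $w\in\R^d$, $R\ge\max(S,|w|+|\theta|)$, $Q=R^{2m}/S^p$ and $c_0=2^{-m-1}/K$. Then
\[
|F_c(v)-w+\gamma h(w)|\le\beta|v-w|+C\gamma\eps\big(S^p|v-w|+Q^{2m}+R^{2p+1}\mathbf 1_{\{\eps R^p>c_0\}}\big).
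\]
\end{lemma}
\noindent The proofs are in Appendices \ref{app:u} and \ref{app:c}.

\subsection{Preliminary statements}
The next two statements are standard in nature; compare \cite{IPLA,JMS}. Both are proved in Appendix \ref{app:prelim}.

\begin{proposition}\label{prop:stat}
The process $Y$ is stationary. For all $t\ge0$, $s\in[t,t+\gamma]$, $i\le N$ and $q\ge1$,
\begin{gather}
\|\vartheta_t-\theta^*\|_2\le\sqrt{d^\theta/(\mu N)},\qquad \|Y_t-V^*\|\le\sqrt{D/\mu},\label{eq:mode}\\
\big\|(|Y_t^i|-CS)_+\big\|_q\le C_q,\quad\text{and hence}\quad\|Y_t^i\|_q\le C_qS,\label{eq:tail}\\
\|h(Y_s)-h(Y_t)\|\le C\eps S^p.\label{eq:local}
\end{gather}
\end{proposition}

\begin{lemma}\label{lem:second}
For all $v\in\R^d$,
\begin{equation}\label{eq:diss}
|F(v)|^2\le(1-\mu\gamma/2)|v|^2+C\gamma S^2 .
\end{equation}
Consequently $\|E_n\|\le\|V_0\|+CS$ for all $n$.
\end{lemma}

\subsection{Discretisation error estimates}
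\begin{proposition}\label{prop:u}
For tIPLAu, if $\|z_0^N\|_2<\infty$, then for all $n\ge0$,
\[
\|E_n\|\le\beta^n\|E_0\|+C\eps\,(1+\|z_0^N\|_2)(1+D)^m .
\]
\end{proposition}
\begin{proof}
Take $S^2=1+D$. Apply Lemma \ref{lem:u} to $v=V_n^i$ and $w=Y^i_{n\gamma}$, with $R=S+|w|$. Since $2m-p=1$, \eqref{eq:tail} gives $\|Q^{2m}\|_2\le CS^{2m}$. As $P$ is a contraction, \eqref{eq:error}, \eqref{eq:local} and Minkowski's inequality yield
\begin{equation}\label{eq:rec}
\|E_{n+1}\|\le\beta\|E_n\|+C\gamma\eps\big(S^p\|E_n\|+S^{2m}\big)
\le\beta\|E_n\|+C\gamma\eps S^p\big(\|V_0\|+S\big),
\end{equation}
where the last step is Lemma \ref{lem:second}. Now iterate, using $\gamma\sum_{j\ge0}\beta^j=1/\mu$ and $\|V_0\|=\|z_0^N\|_2$.
\end{proof}

\begin{proposition}\label{prop:c}
For tIPLAc, under A4, for all $n\ge0$,
\[
\|E_n\|\le\beta^n\|E_0\|+C\eps\,\big(1+\E|z_0^N|^{4m}\big)^{1/2}(1+d)^m .
\]
\end{proposition}
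\noindent The proof uses the same recursion and is in Appendix \ref{app:c}.

\subsection{Main results and global error}
\begin{theorem}\label{thm:u}
Assume A1, A2 and $\|z_0^N\|_2<\infty$, which is weaker than A4. Let $0<\lambda\le N^{2\ell+1}/(4\mu)$. Then for all $n\ge0$ the iterates of tIPLAu satisfy
\begin{align*}
\|\theta_n-\theta^*\|_2\le\sqrt{\frac{d^\theta}{\mu N}}
&+\exp\Big(-\frac{\mu n\lambda}{N^{2\ell+1}}\Big)\bigg(\|z_0^N-z^*\|_2+\sqrt{\frac{d^xN+d^\theta}{\mu N}}\bigg)\\
&+C_u\,\frac{\lambda^{1/2}}{N^{\ell+1/2}}\,\big(1+d^\theta/N+d^x\big)^{\ell+1},
\end{align*}
where $C_u=C(1+\|z_0^N\|_2)$.
\end{theorem}

\begin{theorem}\label{thm:c}
Assume A1, A2, A4 and either A3-i or A3-ii. Let $0<\lambda\le1/(4\mu)$. Then for all $n\ge0$ the iterates of tIPLAc satisfy
\[
\|\theta_n-\theta^*\|_2\le\sqrt{\frac{d^\theta}{\mu N}}
+\exp(-\mu n\lambda)\bigg(\|z_0^N-z^*\|_2+\sqrt{\frac{d^xN+d^\theta}{\mu N}}\bigg)
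+C_c\,\lambda^{1/2}\big(1+d^\theta+d^x\big)^{\ell+1},
\]
where $C_c=C(1+\E|z_0^N|^{4(\ell+1)})^{1/2}$.
\end{theorem}

\begin{proof}[Proof of Theorems \ref{thm:u} and \ref{thm:c}]
We have
\[
\|\theta_n-\theta^*\|_2\le\|\vartheta_{n\gamma}-\theta^*\|_2+\|E_n\|,\qquad
\|E_0\|\le\|z_0^N-z^*\|_2+\|Y_0-V^*\| .
\]
Insert \eqref{eq:mode} and Proposition \ref{prop:u} or \ref{prop:c}, and use $\beta^n\le\exp(-\mu n\gamma)$.
\end{proof}

\begin{remark}\label{rem:correction}
In \cite[Theorem 1]{JMS}, the denominator under the second square root is $\mu N^{2(\ell+1)}$ instead of $\mu N$. Appendix \ref{app:example} shows that this version is false. The slip is in the last differential inequality in the proof of \cite[Proposition 3]{JMS}, where the factor $N^{-p}$ multiplies the noise term but not the drift term. A time change does not alter the invariant law, and the corrected term is the one that appears in \cite[Theorem 2]{JMS} and in \cite{IPLA}. The printed bound does follow from Theorem \ref{thm:u} once $\exp(-\mu n\gamma)\le\lambda^{1/2}$, because the difference is then absorbed by its discretisation term.
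\end{remark}

Making each of the three terms in Theorem \ref{thm:u} at most $\delta/3$ gives the following.

\begin{corollary}\label{cor}
Let $\delta>0$. Under the assumptions of Theorem \ref{thm:u}, tIPLAu with $\lambda=N^p\gamma$ achieves $\|\theta_n-\theta^*\|_2\le\delta$ if
\[
N\ge\frac{9d^\theta}{\mu\delta^2},\qquad
\gamma=\min\Big\{\frac1{4\mu},\frac{\delta^2}{9C_u^2(1+D)^{2m}}\Big\},\qquad
n\ge\frac1{\mu\gamma}\log\frac{3\big(\|z_0^N-z^*\|_2+\sqrt{D/\mu}\big)}{\delta}.
\]
\end{corollary}

\subsection{Summary of contributions and discussion}
\begin{itemize}
\item The proof dispenses with the higher moment expansions and the increment estimate of \cite[Lemmas 3, 4 and 6]{JMS}, the continuous interpolation of the algorithms, and the separate ergodicity estimates. For tIPLAu, the only a priori information on the iterates is their second moment.
\item By Corollary \ref{cor}, tIPLAu reaches accuracy $\delta$ in $\mathcal O(\delta^{-2}\log(1/\delta))$ iterations. The count in \cite[Corollary 1]{JMS} is $\mathcal O(\delta^{-4(\ell+1)}\log(1/\delta))$.
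\item For tIPLAc we also need a tail bound for $\theta_n$, which follows from one Gaussian integral. No moment bound for the individual particles of the algorithm is used. The step size need not be reduced under A3-ii.
\end{itemize}
The argument relies on convexity, and we make no claim about non-convex settings such as those of \cite{LMS,LN}.

\begin{thebibliography}{99}\small
\bibitem{IPLA} \"O. D. Akyildiz, F. R. Crucinio, M. Girolami, T. Johnston and S. Sabanis. Interacting particle Langevin algorithm for maximum marginal likelihood estimation. arXiv:2303.13429.
\bibitem{BIK} W.-J. Beyn, E. Isaak and R. Kruse. Stochastic C-stability and B-consistency of explicit and implicit Euler-type schemes. arXiv:1411.6961.
\bibitem{TULA} N. Brosse, A. Durmus, \'E. Moulines and S. Sabanis. The tamed unadjusted Langevin algorithm. \emph{Stochastic Process. Appl.} 129 (2019).
\bibitem{Cepa} E. C\'epa. \'Equations diff\'erentielles stochastiques multivoques. \emph{S\'eminaire de Probabilit\'es} 29 (1995), 86--107.
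\bibitem{Dalalyan} A. S. Dalalyan. Further and stronger analogy between sampling and optimization: Langevin Monte Carlo and gradient descent. arXiv:1704.04752.
\bibitem{DM} A. Durmus and \'E. Moulines. High-dimensional Bayesian inference via the unadjusted Langevin algorithm. \emph{Bernoulli} 25 (2019).
\bibitem{HJK} M. Hutzenthaler, A. Jentzen and P. E. Kloeden. Strong convergence of an explicit numerical method for SDEs with nonglobally Lipschitz continuous coefficients. arXiv:1010.3756.
\bibitem{JMS} T. Johnston, N. Makras and S. Sabanis. Taming the interacting particle Langevin algorithm: the superlinear case. arXiv:2403.19587, revised version.
\bibitem{JS} T. Johnston and S. Sabanis. A strongly monotonic polygonal Euler scheme. arXiv:2112.15596.
\bibitem{Kuntz} J. Kuntz, J. N. Lim and A. M. Johansen. Particle algorithms for maximum likelihood training of latent variable models. \emph{AISTATS} (2023).
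\bibitem{LMS} I. Lytras, N. Makras and S. Sabanis. The tamed subgradient unadjusted Langevin algorithm beyond convexity. arXiv:2608.06283.
\bibitem{LN} I. Lytras and A. Ntousis. Error estimates for tamed Euler and randomized Euler schemes for SDEs with locally Lipschitz drift with applications to non-logconcave sampling and optimization. arXiv:2605.24937.
\bibitem{Mao} X. Mao. \emph{Stochastic Differential Equations and Applications}, 2nd ed. Horwood, 2007.
\bibitem{Prekopa} A. Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34 (1973).
\bibitem{RT} G. O. Roberts and R. L. Tweedie. Exponential convergence of Langevin distributions and their discrete approximations. \emph{Bernoulli} 2 (1996).
\bibitem{Sabanis} S. Sabanis. A note on tamed Euler approximations. arXiv:1303.5504.
\bibitem{Wainwright} M. J. Wainwright. \emph{High-Dimensional Statistics}. Cambridge University Press, 2019.
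\end{thebibliography}

\appendix
\section{Proofs of Section \ref{sec:main}}
\subsection{Preliminary bounds}\label{app:prelim}
We use three classical facts. Here $\Phi$ is an $\alpha$-strongly convex function on $\R^\kappa$, and $\nu$ is the probability measure with density proportional to $\exp(-\Phi)$.
\begin{itemize}
\item[(a)] If $\nabla\Phi$ is locally Lipschitz, then $dz_t=-\nabla\Phi(z_t)dt+\sqrt2\,dB_t$ has a unique global solution \cite[Theorem 2.3.5]{Mao}, and $\nu$ is invariant \cite[Theorem 2.1]{RT}.\footnote{The reference treats smooth $\Phi$. In general, let $\Phi_j\ge\Phi$ be symmetric mollifications. Their Gibbs measures converge to $\nu$ in total variation, by dominated convergence. By monotonicity of $\nabla\Phi_j$, solutions with the same starting point and noise satisfy $|z_t^j-z_t|\le\int_0^t|\nabla\Phi_j-\nabla\Phi|(z_s)\,ds\to0$. So invariance passes to the limit.}
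\item[(b)] Marginals of log-concave functions are log-concave \cite{Prekopa}.
\item[(c)] If $f$ is $1$-Lipschitz, then $\nu(f\ge\int f\,d\nu+a)\le2\exp(-\alpha a^2/4)$ for $a\ge0$ \cite[Theorem 3.16]{Wainwright}.
\end{itemize}

\begin{proof}[Proof of Proposition \ref{prop:stat}]
In the coordinates $z$, the function $\Phi=\sum_iU(\theta,x^i)$ is $N\mu$-strongly convex on $\R^{ND}$, with minimiser $z^*$. Equation \eqref{eq:sde} becomes the equation in (a), slowed down by the factor $N$. Hence $Y$ is stationary.

We recall why $\int|u-u^*|^2d\nu\le\kappa/\alpha$ for any $\Phi$ as above with minimiser $u^*$; compare \cite[Proposition 1]{DM}. Translate so that $u^*=0$. The convex function $\Phi-\alpha|\cdot|^2/2$ is also minimal at $0$, so $\frac\alpha2(1-a^2)|u|^2\le\Phi(u)-\Phi(au)$ for $0<a<1$. By Jensen's inequality,
\[
\frac\alpha2(1-a^2)\int|u|^2d\nu\le\log\int\exp\big(\Phi(u)-\Phi(au)\big)\,d\nu=-\kappa\log a ,
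\]
and we let $a\uparrow1$. This gives the second bound in \eqref{eq:mode}. It also gives the first, because $\vartheta_t$ has density proportional to $k^N$, and $-N\log k$ is $N\mu$-strongly convex by (b) applied to $\exp(-U+\mu|\theta|^2/2)$.

The pairs $Y_t^i$ have the same law and $|v^*|\le|h(0)|/\mu$, so \eqref{eq:mode} gives $\E|Y_t^i|\le CS$. In the unscaled variables $(\theta,x^1,\dots,x^N)$, the function $\sum_iU(\theta,x^i)$ is $\mu$-strongly convex and $|(\theta,x^i)|$ is $1$-Lipschitz. Thus (c) gives \eqref{eq:tail}.

Finally, \eqref{eq:sde}, \eqref{eq:growth} and \eqref{eq:tail} give $\|Y_s^i-Y_t^i\|_4\le C\gamma S^m+C\eps\sqrt D\le C\eps S^m$. By A1 and the Cauchy--Schwarz inequality, $\|h(Y^i_s)-h(Y^i_t)\|_2\le C\eps S^{\ell+m}$, which proves \eqref{eq:local}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:second}]
Monotonicity gives $\langle v,g(v)\rangle\ge\langle v,h(0)\rangle\ge-\frac\mu2|v|^2-b$, while A3 reads
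\begin{equation}\label{eq:A3}
v_jg_j(v)\ge-\frac\mu2v_j^2-\rho v_{j'}^2-b_j .
\end{equation}
These lower bounds are non-positive, so they survive when the left-hand side is multiplied by a factor in $[0,1]$. Hence $\langle v,T(g(v))\rangle\ge-\frac{3\mu}4|v|^2-b$ for both tamings. Since also $\gamma|T(y)|^2\le S^2$ for all $y$,
\[
|F(v)|^2\le\beta\big(\beta+\tfrac32\mu\gamma\big)|v|^2+\gamma(2b+S^2),
\]
which implies \eqref{eq:diss}. The noise in \eqref{eq:alg} is centred and independent of $V_n$, so
\[
\|V_{n+1}\|^2=\|PF(V_n)\|^2+2\gamma D\le(1-\mu\gamma/2)\|V_n\|^2+C\gamma S^2 .
\]
Thus $\|V_n\|\le\|V_0\|+CS$. Moreover $\|Y_{n\gamma}\|\le CS$ by \eqref{eq:tail}.
\end{proof}

\subsection{Uniformly tamed scheme}\label{app:u}
\begin{proof}[Proof of Lemma \ref{lem:u}]
Put $e=v-w$, $y=g(v)$ and $\Delta=T_u(y)-g(w)$. The left-hand side of \eqref{eq:key} is $|\beta e-\gamma\Delta|$. Expanding the square and using $2\beta\ge1$, we see that for any vector $\Delta'$ and any $H\ge0$,
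\begin{equation}\label{eq:square}
\gamma|\Delta'|^2-\langle e,\Delta'\rangle\le H|e|\quad\Longrightarrow\quad|\beta e-\gamma\Delta'|\le\beta|e|+\gamma H .
\end{equation}
Note that $Q\ge R\ge1$ and $|g(w)|\le KR^m$. Define $r\ge0$ by $|y|=2Kr^m$, and let $M\ge1$ be a constant to be fixed below.

\medskip\noindent\emph{Case 1: $r\le MQ$.} Then $|y|\le CQ^m$, so the taming has little effect:
\[
|T_u(y)-y|\le\eps|y|^2\le C\eps Q^{2m}.
\]
Also $|y-g(w)|^2\le CQ^{2m}|e|$. For $|e|\ge1$ this follows from the bounds on $|y|$ and $|g(w)|$, and for $|e|\le1$ from the Lipschitz bound in \eqref{eq:growth} with $R$ in place of $r$. Since $\langle e,y-g(w)\rangle\ge0$, we may apply \eqref{eq:square} with $\Delta'=y-g(w)$ and $H=C\eps Q^{2m}$. The triangle inequality then gives \eqref{eq:key}.

\medskip\noindent\emph{Case 2: $r>MQ$.} Here $|w|\le r$, while \eqref{eq:growth} forces $|v|>3r$. Hence $|e|\ge1$ and $|v|\le2|e|$. The point $u=w+2ry/|y|$ satisfies $|u|\le3r$. By \eqref{eq:growth}, and then by convexity of $G$ at $v$ and at $w$,
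\[
r|y|=2r\cdot Kr^m\ge G(u)-G(w)\ge\langle y,u-v\rangle+\langle g(w),e\rangle=2r|y|-\langle e,y-g(w)\rangle .
\]
This is the surplus in the monotonicity inequality:
\[
\langle e,y-g(w)\rangle\ge r|y| .
\]
Let $\tau=\eps|y|/(1+\eps|y|)\in(0,1)$, so that $T_u(y)=(1-\tau)y$ and $|T_u(y)|=\tau/\eps$. Young's inequality gives $|g(w)||e|\le\eps S^p|e|^2+K^2Q/\eps$. Therefore
\begin{equation}\label{eq:far}
\langle e,T_u(y)-g(w)\rangle=(1-\tau)\langle e,y-g(w)\rangle-\tau\langle e,g(w)\rangle
\ge\frac\tau\eps\big(r-K^2Q\big)-\eps S^p|e|^2 .
\end{equation}
On the other hand, since $2\eps\le\mu^{-1/2}$ and $|e|\ge1$,
\[
\gamma|\Delta|^2\le2\tau^2+2\gamma|g(w)|^2\le\frac\tau\eps\,\mu^{-1/2}Q+C\eps Q^{2m}|e| .
\]
Choose $M=K^2+\mu^{-1/2}$. Then the terms containing $\tau/\eps$ contribute a negative amount to $\gamma|\Delta|^2-\langle e,\Delta\rangle$. So \eqref{eq:square} applies with $\Delta'=\Delta$ and $H=C\eps(S^p|e|+Q^{2m})$.
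\end{proof}

\subsection{Coordinate-wise tamed scheme}\label{app:c}
\begin{proof}[Proof of Lemma \ref{lem:c}]
Keep $e,y,r,\tau$ as above, and now put $\Delta=T_c(y)-g(w)$ and $M=2(K^2+\mu+b+2)$. Note that $\eps|T_c(y)|\le\sqrt d\le R$. If $\eps R^p>c_0$, then $|\Delta|\le R/\eps+KR^m\le C\eps R^{2p+1}$, and the triangle inequality proves the claim. So assume $\eps R^p\le c_0$. Case 1 is unchanged, because $|T_c(y)-y|\le\eps|y|^2$.

In Case 2 we still have \eqref{eq:far}, and must account for $\zeta=T_c(y)-T_u(y)$. With $\tau_j=\eps|y_j|/(1+\eps|y_j|)$,
\[
\zeta_j=(\tau-\tau_j)y_j,\qquad 0\le\tau-\tau_j\le\tau(1-\tau_j),\qquad\text{and so}\qquad|\zeta|\le\tau|T_c(y)| .
\]
Split $e$ into $(\theta,0)-w$ and $(0,x)$. The first part has norm at most $R$, and
\[
\eps|T_c(y)|\le\min(\eps|y|,R)\le(\eps|y|)^{1/m}R^{1-1/m}.
\]
By the choice of $c_0$, it follows that
\begin{equation}\label{eq:c1}
|\langle(\theta,0)-w,\zeta\rangle|\le\frac\tau\eps\,(2K\eps R^p)^{1/m}\,r\le\frac\tau\eps\cdot\frac r2 .
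\end{equation}
For the second part, let $\eta=\eps S^p<1$. Let $j$ index a coordinate of $x$, and let $v'$ be $v$ with $v_j$ replaced by $\eta v_j$. Monotonicity of $g$, and \eqref{eq:A3} at $v'$, give
\[
v_jy_j\ge v_jg_j(v')\ge-\frac\mu2\eta v_j^2-\frac{\rho v_{j'}^2+b_j}{\eta}.
\]
If $\rho\neq0$, then $v_{j'}$ is a coordinate of $\theta$. Multiply by $\tau-\tau_j\in[0,\tau]$ and sum over $j$. Using $|v|\le2|e|$, $|\theta|\le R$ and $R^2/S^p\le Q$, we get
\begin{equation}\label{eq:c2}
\langle(0,x),\zeta\rangle\ge-2\mu\eps S^p|e|^2-\frac\tau\eps(\mu+b)Q .
\end{equation}
Finally, $\gamma|T_c(y)|^2=\sum_j\tau_j^2\le\tau R^2\le\tau Q/\eps$, because $\eps R\le1$. Hence $\gamma|\Delta|^2\le2\tau Q/\eps+C\eps Q^{2m}|e|$. Together with \eqref{eq:far}, \eqref{eq:c1} and \eqref{eq:c2}, this gives
\[
\gamma|\Delta|^2-\langle e,\Delta\rangle\le\frac\tau{2\eps}(MQ-r)+C\eps\big(S^p|e|+Q^{2m}\big)|e| .
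\]
The first term is negative, and \eqref{eq:square} finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:c}]
Suppose first that $V_0$ is deterministic, and take $S^2=1+d+|z_0^N|^2$. We show that
\begin{equation}\label{eq:det}
\|E_n\|\le\beta^n\|E_0\|+C\eps S^{2m}.
\end{equation}
For a standard Gaussian vector $\xi$ in $\R^{ND}$, a fixed vector $f$, and $a=2\alpha\sigma^2<1$,
\[
\log\E\exp\big(\alpha|f+\sigma\xi|^2\big)=\frac{\alpha|f|^2}{1-a}-\frac{ND}2\log(1-a).
\]
Apply this to \eqref{eq:alg} in the coordinates $z$, conditionally on $V_n$, with $\sigma^2=2\gamma/N$ and $\alpha=\mu/16$. Then $a=\mu\gamma/(4N)$ and $(1-\mu\gamma/2)/(1-a)\le1-\mu\gamma/4$. By \eqref{eq:diss} and Jensen's inequality, $\Lambda_n=\log\E\exp(\alpha|V_n|_N^2)$ satisfies
\[
\Lambda_{n+1}\le(1-\mu\gamma/4)\Lambda_n+C\gamma S^2,\qquad\Lambda_0\le\alpha S^2 .
\]
So $\Lambda_n\le CS^2$. As $|\theta_n|\le|V_n|_N$, Markov's inequality gives $\mathbb P(|\theta_n|>CS+t)\le\exp(-\alpha t^2)$ for $t\ge0$. Combined with \eqref{eq:tail}, this shows that $R=S+|Y_{n\gamma}^i|+|\theta_n|$ satisfies
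\[
\|(R-C'S)_+\|_q\le C_q\qquad(q\ge1),
\]
for a constant $C'$ depending only on $\mu,b,\ell,L$. In particular $\|Q^{2m}\|_2\le CS^{2m}$.

If $\eps(2C'S)^p>c_0$, then Lemma \ref{lem:second} already gives $\|E_n\|\le CS\le C\eps S^{2m}$. Otherwise, $\eps R^p>c_0$ implies $R>2C'S$, and so $R\le2(R-C'S)_+$. The term $R^{2p+1}\mathbf 1_{\{\eps R^p>c_0\}}$ in Lemma \ref{lem:c} then has $L^2$ norm at most $C$. Hence \eqref{eq:rec} holds as before, and iterating it gives \eqref{eq:det}.

For random $V_0$, which is independent of $(Y_0,W)$, apply \eqref{eq:det} conditionally on $V_0$. Then take $L^2$ norms and use $S^2\le(1+d)(1+|z_0^N|^2)$.
\end{proof}

\section{Necessity of the correction in Remark \ref{rem:correction}}\label{app:example}
Let $d^\theta=d^x=1$ and
\[
U(\theta,x)=\tfrac12(\theta^2+x^2)+(x-\theta)_+^4 .
\]
Then A1 holds with $\ell=2$ and A2 with $\mu=1$. The minimiser of $U$ is the origin, so $z^*=0$. However, $k'(0)=\int4x_+^3\exp(-U(0,x))\,dx>0$, so $\theta^*\ne0$.

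Start tIPLAu at $z_0^N=0$, fix $n$ and $N$, and let $\lambda\to0$. Then $\theta_n\to0$ almost surely. By Fatou's lemma, the bound printed in \cite[Theorem 1]{JMS} would give
\[
|\theta^*|\le N^{-1/2}+\big((N+1)/N^6\big)^{1/2}\qquad\text{for every }N,
\]
which contradicts $\theta^*\neq0$.
\end{document}
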